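# Coverage of Realised Effects under Random Potential Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Under random potential outcomes, one statistic estimates two quantities: the mechanism-level effect, which averages over latent environments, and the realised effect, which belongs to the environment that occurred. We ask whether a valid confidence interval for the first also covers the second, as the law of total variance suggests. It need not, even when the observed data are independent and identically distributed. We determine the largest possible one-sided error probability exactly. At high confidence levels the critical value must be asymptotically doubled, and no other estimator avoids this cost. For a given law of the observable data we find every possible limit law of the error. The factor two then becomes $\sqrt{4-3\rho^2}$, where $\rho^2$ is the share of variance explained by the assignment. For joint confidence ellipsoids, worst-case coverage tends to zero with the dimension. For bounded outcomes, nominal coverage returns when the realised interference has degree at most $n^{1/2-\varepsilon}$, and the exponent $1/2$ is sharp.

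## 1 Introduction

An experimenter who reports an interval for a stable causal mechanism will often be asked what the treatment did in the experiment actually conducted. The two questions have different targets, although they are usually answered with the same number.

Yang (2025) makes the distinction precise. Potential outcomes depend on the assignment $z$ and on a latent environment $\omega$, with arbitrary interference. A design-based estimator $\hat\tau_n(z,\omega)$ is then unbiased for both

$$
\tau_n=\mathbb E_{z,\omega}[\hat\tau_n]
\qquad\text{and}\qquad
\tau_n^0(\omega)=\mathbb E_z[\hat\tau_n(z,\omega)].
\tag{1.1}
$$

The first is the mechanism-level effect. The second, which we call the realised effect, is the classical fixed potential outcome estimand. Yang obtains Wald intervals for $\tau_n$ by imposing local dependence on the observable data under the joint law of $(z,\omega)$. We ask how often these intervals cover $\tau_n^0(\omega)$.

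The expected answer is that they are conservative. Since $\tau_n^0$ is a conditional expectation of $\hat\tau_n$,

$$
\mathbb E(\hat\tau_n-\tau_n^0)^2\le \mathbb E(\hat\tau_n-\tau_n)^2 .
\tag{1.2}
$$

This is the usual reason for regarding superpopulation standard errors as safe for finite-population effects (Imbens, 2004; Ding et al., 2017; Abadie et al., 2020). In those papers, and in the random graph model of Li and Wager (2022), both errors are asymptotically normal, so comparing variances also compares coverage.

Local dependence of the observables gives normality for only one of the two errors. It restricts the law of the outcomes under each assignment, but not the coupling between different assignments, and the realised effect depends on that coupling. Aronow et al. (2014) found the worst coupling for the variance in the absence of interference. Once interference is allowed, the coupling can also change the shape of the error distribution.

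We show that the expected answer is wrong, and we determine by how much. An interval of two standard errors can miss the realised effect with probability above $13\%$, with independent observations and a known variance. The worst one-sided error at $t$ standard errors is given exactly by a boundary value problem, and it has order $t^{-2}e^{-t^2/8}$. For a given observable law, the variance that governs the worst tail is

$$
\mathbb V\bigl[\mathbb E(\hat\tau_n\mid z)\bigr]+4\,\mathbb E\bigl[\mathbb V(\hat\tau_n\mid z)\bigr].
\tag{1.3}
$$

The underlying probability problem is to maximise $\mathbb P(W-\mathbb E[W\mid\mathcal G]\ge t)$ over all $\sigma$-fields $\mathcal G$, for standard normal $W$. Shargorodsky and Sharia (2023) give the sharp $L^p$ norm of conditional centring, which tends to two as $p\to\infty$, but they do not fix the law of $W$. Burdzy and Pal (2019) solve a related problem for two forecasts of one event. The closest work is Kolotilin et al. (2023) on Bayesian persuasion, which is related to martingale transport (Beiglböck and Juillet, 2016). From it we take the ideas of pooling states in pairs, describing the pairing by a differential equation, and certifying optimality by a price function. Its theorems assume smooth, strictly monotone payoffs and a compact state space, so we give a direct proof for our problem.

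Section 2 sets up the two estimands. Section 3 finds the worst-case coverage. Section 4 fixes the observable law, and Section 5 restricts the realised interference. Section 6 concludes, and all proofs are in the appendix.

## 2 Realised and Mechanism-Level Estimands

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

**Assumption 1 (Setting).** The assignment $z=(z_1,\dots,z_n)$ has a known law $\mu_n$ with finite support and is independent of $\omega$. The potential outcomes $\tilde y_i(z,\omega)$ are square integrable. The estimator is

$$
\hat\tau_n=\sum_{i=1}^n\nu_{ni}\hat\theta_i,\qquad \hat\theta_i=\tilde y_i(z,\omega)\psi_i(z),
$$

with fixed weights $\nu_{ni}\ge0$, known Riesz representers $\psi_i$, and variance $\sigma_n^2>0$.

A *mechanism* is a joint law for the schedule of outcome vectors $(\tilde y(z,\omega))_z$. The *standard experiment* has independent Bernoulli$(1/2)$ treatments, $\nu_{ni}=1/n$, and the Horvitz–Thompson representer $\psi_i=2(2z_i-1)$. In that experiment $\tau_n^0(\omega)$ is the expected average treatment effect of Sävje et al. (2021) for the realised schedule.

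Define the standardised quantities

$$
W_n=\frac{\hat\tau_n-\tau_n}{\sigma_n},\qquad
M_n=\mathbb E[W_n\mid\omega],\qquad
R_n=W_n-M_n=\frac{\hat\tau_n-\tau_n^0}{\sigma_n}.
$$

The interval $\hat\tau_n\pm t\sigma_n$ misses the realised effect exactly when $|R_n|>t$.

**Assumption 2 (Mechanism-Level Normality).** $W_n\xrightarrow{d}\mathcal N(0,1)$.

Yang (2025, Theorem 4) derives this from moment and non-degeneracy conditions when the pairs $(\tilde y_i,\psi_i)$ have dependency neighbourhoods of size $D_n=o(n^{1/4})$. We read these as neighbourhoods in a dependency graph. We treat $\sigma_n$ as known, since substituting a ratio-consistent estimator changes no limit law.

The quantity $D_n$ refers to the joint law of $(z,\omega)$. Its counterpart within one environment is the interference dependence of Sävje et al. (2021).

**Definition 1 (Realised Interference Degree).** Let $A_i(\omega)$ be the set of coordinates of $z$ on which $\tilde y_i(\cdot,\omega)$ or $\psi_i$ depends. Set

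$$
\Delta_n(\omega)=\max_i\#\{j:A_i(\omega)\cap A_j(\omega)\ne\emptyset\}.
$$

The possible limits of $(W_n,M_n)$ will turn out to be the following objects.

**Definition 2 (Admissible Pair).** An integrable pair $(W,M)$ is *admissible* if $W\sim\mathcal N(0,1)$ and $\mathbb E[W\mid M]=M$. With $R=W-M$ and $t>0$, let

$$
\beta(t)=\sup\mathbb P(R\ge t),\qquad \beta_2(t)=\sup\mathbb P(|R|\ge t),
$$

where the suprema run over admissible pairs.

By symmetry, $\beta\le\beta_2\le2\beta$.

**Example 1 (Three States).** Let $C=(-1.5,-0.5)\cup(1.5,2)$. Let $M$ be the conditional mean of $W$ given which of $C$, $-C$ and the remaining set contains it. Then $M=0$ on the remaining set, and $M<-1/2$ on $C$ because

$$
\int_C(w+\tfrac12)\varphi(w)\,dw
=2\varphi(1.5)-\varphi(2)-\varphi(0.5)+\tfrac12\{\Phi(2)-\Phi(0.5)\}<-0.004 .
$$

Hence $R>2$ whenever $W>1.5$, and $R<-2$ whenever $W<-1.5$. Each tail has probability at least $\bar\Phi(1.5)>0.066$.

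## 3 Worst-Case Coverage under Local Dependence

Our first result reduces the coverage question to Definition 2.

**Theorem 1 (Worst-Case Coverage).** *Fix $t>0$.*

*(a) Under Assumptions 1 and 2,*

$$
\limsup_n\mathbb P(R_n\ge t)\le\beta(t),\qquad \limsup_n\mathbb P(|R_n|\ge t)\le\beta_2(t).
$$

*(b) Let $k_n/\sqrt n\to\infty$. In the standard experiment there is a sequence of mechanisms with $\mathbb P(R_n>t)\to\beta(t)$, and one with $\mathbb P(|R_n|>t)\to\beta_2(t)$. In both, the outcomes under every assignment are independent uniform signs, and $\Delta_n(\omega)\le k_n$ for all $\omega$ and all large $n$.*

The mechanisms in (b) satisfy Yang's assumptions with $D_n=1$. All unit-level mechanism effects vanish, and Yang's variance estimator equals $\sigma_n^2=4/n$ exactly. Strengthening the local dependence of the observables therefore cannot improve (a).

The next theorem evaluates the one-sided bound.

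**Theorem 2 (Exact One-Sided Error).** *For each $t>0$ there is a unique $a\in\mathbb R$ for which*

$$
t\,\varphi(x(w))\,x'(w)=\{x(w)-w-t\}\,\varphi(w)
\tag{3.1}
$$

*is solved by an increasing $C^1$ bijection $x:(-\infty,a)\to(a,\infty)$. Moreover,*

$$
\beta(t)=\bar\Phi(a).
$$

*The supremum is attained by $M=W-t$ on $\{W>a\}$ and $M=x(W)-t$ on $\{W<a\}$.*

In each extremal environment the standardised estimator takes two values, $w$ and $x(w)$. For large $t$, the environments that matter have $w\approx-t/2$ and $x(w)\approx t/2$. The low value occurs under most assignments and determines the realised effect. The high value then misses that effect by $t$ standard errors, while lying only about $t/2$ standard errors from $\tau_n$.

**Proposition 1 (Size of the Error).** *Let $L(c)=\varphi(c)-c\bar\Phi(c)$.*

*(a) For all $x\in\mathbb R$, $\beta(t)\le\bar\Phi(x)+L(t-x)/t$.*

*(b) As $t\to\infty$, $\beta(t)\asymp t^{-2}e^{-t^2/8}$.*

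*(c) For large $t$, some admissible pair has $\mathbb P(R\ge t)=\mathbb P(R\le-t)\ge(1-4/t)\beta(t)$. In particular, $\beta_2(t)\sim2\beta(t)$.*

Let $q=\bar\Phi^{-1}(\alpha)$ be the usual one-sided critical value. Inverting (b) shows that the smallest $t$ with $\beta(t)\le\alpha$ is

$$
t_\alpha=2q-\frac{2\log q}{q}+O(1/q)\qquad(\alpha\to0).
\tag{3.2}
$$

At the conventional level, (a) with $x=2.3$ gives $\beta(3.6)<0.024$. Thus $\hat\tau_n\pm3.6\,\sigma_n$ is always an asymptotically valid $95\%$ interval for the realised effect, whereas (1.2) and Chebyshev's inequality require $4.47$. A coarse numerical integration of (3.1), not used in any proof, gives $\beta(1.96)\approx0.14$ and $t_{0.025}\approx3.4$.

One might hope to avoid the inflation by centring the interval elsewhere. In the standard experiment, let $\mathcal P_n$ contain all mechanisms for which, for some $\tau\in\mathbb R$ and every $z$, the outcomes are independent $\mathcal N((z_i-\frac12)\tau,1)$. Here $\sigma_n=2/\sqrt n$. Define

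$$
r_n(t)=\inf_{\check\tau}\ \sup_{\mathcal P_n}\ \mathbb P\bigl(|\check\tau-\tau_n^0|>t\sigma_n\bigr),
$$

where the infimum runs over all estimators, including randomised ones.

**Theorem 3 (Lower Bound for All Estimators).** *For all large $t$,*

$$
(1-4/t)\,\beta(t)\le\liminf_n r_n(t)\le\sup_n r_n(t)\le2\beta(t).
$$

*In addition, $\liminf_n r_n(2)>0.066$.*

So in large samples no interval of the usual length has $95\%$ coverage, however it is centred. The shortest valid fixed-length interval has a half-length, in standard errors, that obeys (3.2).

The loss is larger when several effects are reported together. Suppose that $d$ weight vectors give a vector $\hat\tau_n$ with nonsingular covariance $\Sigma_n$, and define $W_n$ and $R_n$ using $\Sigma_n^{-1/2}$. Let $c_d^2$ be the $1-\alpha$ quantile of $\chi^2_d$, for a fixed $\alpha\in(0,1)$. The worst-case coverage of the Wald ellipsoid inflated by $\lambda$ is

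$$
\gamma_d(\lambda)=\inf\ \liminf_n\mathbb P(\|R_n\|\le\lambda c_d),
$$

where the infimum runs over all sequences of experiments and mechanisms with $W_n\xrightarrow{d}\mathcal N(0,I_d)$.

**Theorem 4 (Joint Confidence Regions).**

$$
\lim_{d\to\infty}\gamma_d(\lambda)=
\begin{cases}
\sqrt{1-\lambda^{-2}},&1\le\lambda\le\sqrt2,\\[2pt]
\lambda/2,&\sqrt2\le\lambda\le2 .
\end{cases}
$$

*The limit is the same if the observed data are required to be independent and identically distributed.*

The uninflated ellipsoid therefore has worst-case coverage tending to zero. Restoring $95\%$ coverage requires $\lambda=1.9$ in the limit.

## 4 Coverage under a Given Observable Law

The lower bounds above use particular outcome distributions. We now show that the same effect occurs for a general observable law.

**Definition 3 (Equivalent Mechanisms).** Two mechanisms are *equivalent* if they give the vector $\tilde y(z,\cdot)$ the same law for every $z$.

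Equivalent mechanisms have the same $\tau_n$, $\sigma_n$ and dependency neighbourhoods. They cannot be distinguished even by repeating the experiment in independent environments. Put $U_n=\mathbb E[W_n\mid z]$ and $V_n=W_n-U_n$.

**Assumption 3 (Normality Given the Assignment).** We have $\max_z\mu_n(z)\to0$. For some $\rho\in[0,1]$, $U_n\xrightarrow{d}\mathcal N(0,\rho^2)$, and the conditional law of $V_n$ given $z$ converges weakly in probability to $\mathcal N(0,1-\rho^2)$.

This assumption depends only on the equivalence class. It holds for independent blocks, the dependence structure used in Yang's simulations.

**Proposition 2 (Independent Blocks).** *Suppose that the pairs $(z_i,\hat\theta_i)$ form independent blocks of maximum size $o(n^{1/3})$. Suppose also that $\mathbb E\hat\theta_i^4$ and $n\nu_{ni}$ are uniformly bounded, that $\inf_n n\sigma_n^2>0$, and that $\max_z\mu_n(z)\to0$. If $\mathbb V[U_n]\to\rho^2$, then Assumption 3 holds.*

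**Theorem 5 (All Limit Laws).** *Fix a sequence of mechanisms satisfying Assumptions 1 and 3.*

*(a) The weak limit points of $(U_n,V_n,M_n)$, over all equivalent sequences, are exactly the laws of integrable triples $(U,V,M)$ such that*

$$
U\sim\mathcal N(0,\rho^2),\quad V\sim\mathcal N(0,1-\rho^2),\quad U\perp V,\quad U\perp M,\quad \mathbb E[V\mid M]=M .
\tag{4.1}
$$

*(b) Let $e(t)$ be the supremum of $\limsup_n\mathbb P(|R_n|>t)$ over equivalent sequences, and let $\kappa^2=4-3\rho^2$. Then $e(t)\le2\exp\{-t^2/(2\kappa^2)\}$ for all $t>0$, and*

$$
\log e(t)\sim-\frac{t^2}{2\kappa^2}\qquad(t\to\infty).
$$

*If $\rho=0$, then $e(t)=\beta_2(t)$ for every $t>0$.*

The quantity $\kappa^2\sigma_n^2$ is asymptotically equal to (1.3). Under fixed potential outcomes, $\rho=1$ and nothing is lost. For the difference in means under complete randomisation with independent and identically distributed units, $\rho=0$. The data from this textbook model are therefore compatible with the full worst case.

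## 5 Coverage under Sparse Realised Interference

By Theorem 5, a guarantee of nominal coverage must restrict the schedules themselves. The following restriction suffices, and it requires no knowledge of who interferes with whom. Let $B_n(\omega)=\max_{i,z}|\hat\theta_i(z,\omega)|$.

**Theorem 6 (Conditional Coverage).** *Let Assumptions 1 and 2 hold with independent treatments, uniformly bounded $n\nu_{ni}$, and $\inf_n n\sigma_n^2>0$. Suppose that $\mathbb P(B_n\Delta_n\le n^{1/2-\varepsilon})\to1$ for some $\varepsilon>0$. Then, for every $t>0$,*

$$
\mathbb V[\hat\tau_n\mid\omega]\le\{1+o_p(1)\}\sigma_n^2,\qquad
\mathbb P(|R_n|>t\mid\omega)\le2\bar\Phi(t)+o_p(1).
$$

Inequality (1.2) bounds the conditional variance only on average. Theorem 6 bounds it outside a set of environments of vanishing probability, so the interval is valid in the classical design-based sense.

For fixed schedules with unknown interference, Sävje et al. (2021) and Chin (2018) enlarge the variance estimator using information about the interference. Here mechanism-level normality replaces that information, even if $\Delta_n$ is far larger than $D_n$. Theorem 1(b), in which $B_n=2$, shows that the exponent $1/2$ cannot be raised.

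## 6 Conclusion

A mechanism-level standard error always bounds the root mean squared error for the realised effect, but its Wald interval need not cover that effect at the nominal rate. For bounded outcomes and representers, it does so when the realised interference has degree polynomially below $\sqrt n$. At any degree of larger order than $\sqrt n$ the full worst case is attainable, with no trace in the observable data.

Two questions remain. We have evaluated $\beta$ exactly, which calibrates one-sided and equal-tailed intervals, but we have evaluated $\beta_2$ only asymptotically. We have also not determined the worst-case coverage when $\Delta_n$ has order exactly $\sqrt n$.

## References

Abadie, A., S. Athey, G. W. Imbens, and J. M. Wooldridge (2020). Sampling-based versus design-based uncertainty in regression analysis. *Econometrica* 88, 265–296.

Aronow, P. M., D. P. Green, and D. K. K. Lee (2014). Sharp bounds on the variance in randomized experiments. *Annals of Statistics* 42, 850–871.

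Beiglböck, M. and N. Juillet (2016). On a problem of optimal transport under marginal martingale constraints. *Annals of Probability* 44, 42–106.

Burdzy, K. and S. Pal (2019). Contradictory predictions. arXiv:1912.00126.

Chin, A. (2018). Central limit theorems via Stein's method for randomized experiments under interference. arXiv:1804.03105.

Ding, P., X. Li, and L. W. Miratrix (2017). Bridging finite and super population causal inference. *Journal of Causal Inference* 5(2).

Imbens, G. W. (2004). Nonparametric estimation of average treatment effects under exogeneity: A review. *Review of Economics and Statistics* 86, 4–29.

Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Annals of Probability* 16, 305–312.

Kolotilin, A., R. Corrao, and A. Wolitzky (2023). Persuasion and matching: Optimal productive transport. arXiv:2311.02889.

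Li, S. and S. Wager (2022). Random graph asymptotics for treatment effect estimation under network interference. *Annals of Statistics* 50, 2334–2358.

Sävje, F., P. M. Aronow, and M. G. Hudgens (2021). Average treatment effects in the presence of unknown interference. *Annals of Statistics* 49, 673–701.

Shargorodsky, E. and T. Sharia (2023). Sharp estimates for conditionally centered moments and for compact operators on $L^p$ spaces. *Mathematische Nachrichten* 296.

Teicher, H. (1960). On the mixture of distributions. *Annals of Mathematical Statistics* 31, 55–73.

Yang, Y. (2025). Design-based inference under random potential outcomes. arXiv:2505.01324.

## Appendix: Lemmas and Proofs

Call a finite measure on pairs $(w,m)$ *balanced* if $g(m)(w-m)$ integrates to zero for every bounded measurable $g$. Sums of balanced measures are balanced. If the $w$-marginal of a balanced measure is at most the standard normal law, we can *complete* it to an admissible pair by placing the missing mass on the diagonal $m=w$.

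**Lemma 1.** *The functions $\beta$ and $\beta_2$ are right-continuous. Equivalently, Definition 2 is unchanged if its inequalities are made strict.*

*Proof.* Take an admissible pair and $K>0$, and let $A_\pm=\mathbb E[R_\pm\mathbf 1\{|W|\le K\}\mid M]$. Define a weight $G\in[0,1]$ that vanishes when $|W|>K$. When $|W|\le K$, set $G=1$ on $\{R=0\}$ and $G=\min(A_+,A_-)/A_\pm$ on $\{\pm R>0\}$, with $0/0=0$. Then $\mathbb E[GR\mid M]=0$. As $K\to\infty$, $A_+$ and $A_-$ increase to the same finite limit, which is positive almost surely on $\{R\neq0\}$. Hence $G\to1$ almost surely.

For $\lambda>1$ put $\vartheta=\exp\{-(\lambda^2-1)K^2/2\}$. The image of $\vartheta G\,d\mathbb P$ under $(\lambda W,\lambda M)$ is balanced. Its first marginal has density at most

$$
\vartheta\,\varphi(w/\lambda)\mathbf 1\{|w|\le\lambda K\}\le\varphi(w).
$$

Completing it gives $\beta(\lambda t)\ge\vartheta\,\mathbb E[G\mathbf 1\{R\ge t\}]$. Let $\lambda\downarrow1$ and then $K\to\infty$. The same argument applies to $|R|$. ∎

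### Proof of Theorem 1

(a) We have $\mathbb EM_n^2\le\mathbb EW_n^2=1$, so $(W_n,M_n)$ is tight and uniformly integrable. For bounded continuous $g$, the identity $\mathbb E[g(M_n)(W_n-M_n)]=0$ passes to weak limits. Every limit point is therefore admissible, and the portmanteau theorem gives the bounds.

(b) Fix an admissible pair $(W,M)$ and an integer $\ell\geq1$, and take $n$ so large that $n,k_n\ge\ell$. Given $M$, draw $X_h$, for $h\in\{0,1\}^\ell$, independently from the conditional law of $W$. These variables are exchangeable and standard normal. Their average $\bar X$ satisfies $\mathbb E(\bar X-M)^2\le2^{-\ell}$.

Let $K_h$ be the $\Phi(X_h)$-quantile of the Binomial$(n,1/2)$ law. By the central limit theorem, $(2K_h-n)/\sqrt n\to X_h$. The event

$$
E_n=\{\max_hK_h-\min_hK_h>k_n-\ell\}
$$

therefore has vanishing probability. On $E_n$, replace every $K_h$ by $K_{(0,\dots,0)}$. Since $E_n$ is symmetric in the exchangeable variables $K_h$, each $K_h$ remains exactly binomial.

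Let $\pi$ be an independent uniform permutation of the units. Take $\omega=(M,(X_h)_h,\pi)$ and $h(z)=(z_1,\dots,z_\ell)$, and set

$$
\tilde y_i(z,\omega)=(2z_i-1)\bigl(2\cdot\mathbf 1\{\pi(i)\le K_{h(z)}\}-1\bigr).
$$

For fixed $z$, the set $\{i:\pi(i)\le K_{h(z)}\}$ is a uniformly random subset, so the outcomes are independent uniform signs. Unit $i$ depends only on $z_i$, unless $\min_hK_h<\pi(i)\le\max_hK_h$, in which case it may also depend on $h(z)$. There are at most $k_n-\ell$ such units, so $\Delta_n\le k_n$.

Finally, $W_n=(2K_{h(z)}-n)/\sqrt n$, and hence $(W_n,M_n)\to(X_{h(z)},\bar X)$ in probability. As $\ell\to\infty$, this limit converges in law to $(W,M)$. Letting $\ell$ grow slowly with $n$ thus realises any admissible pair as a weak limit, with $\liminf_n\mathbb P(R_n>t)\ge\mathbb P(R>t)$. Lemma 1, a diagonal choice of pairs and part (a) give $\mathbb P(R_n>t)\to\beta(t)$. The two-sided case is identical. ∎

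### Proof of Theorem 2

*Step 1: existence.* For a trial value $a$, consider

$$
F(w)=\Phi(a)+\frac1t\int_{-\infty}^w\bigl\{\Phi^{-1}(F(s))-s-t\bigr\}_+\varphi(s)\,ds .
\tag{A.1}
$$

For $F$ in a compact subset of $(0,1)$, the integrand is at most $(C+|s|)\varphi(s)$ and is Lipschitz in $F$ with constant $C\varphi(s)$. Picard iteration and Gronwall's inequality give a unique maximal solution on an interval $(-\infty,b(a))$, depending continuously on $a$. It is nondecreasing, and it tends to $1$ at $b(a)$ if $b(a)<\infty$. Write $x=\Phi^{-1}(F)$.

The set $\{a:b(a)>a\}$ is open by continuous dependence. To see that it is nonempty, take $a<-1$ with $\Phi(a)+\varphi(a+1)/t<1/2$. While $F\le1/2$, the integrand is at most $|s|\varphi(s)$. Hence $F$ stays below $1/2$ up to $w=a+1$.

The set $\{a:b(a)<a\}$ contains every $a>3t$, since a solution existing at $0$ would have $F(0)\ge(a-t)/(2t)>1$. It is also open. Indeed, suppose $b=b(a)<b'<a$. Choose $X$ with $(X-b'-t)\{\Phi(b')-\Phi(b)\}>t$, and choose $w_0<b$ with $x(w_0)>X$. Solutions for nearby trial values also exceed $X$ at $w_0$. They cannot exist at $b'$, because $F$ would increase by more than one on $[b,b']$.

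Since $\mathbb R$ is connected, some $a$ has $b(a)=a$. For this $a$ we have $x(w)>w+t$ for all $w<a$. Otherwise, continuing $F$ as a constant would solve (A.1) on the whole line, contradicting uniqueness. Thus $x$ is an increasing $C^1$ bijection solving (3.1).

*Step 2: attainment.* Now let $x$ be any solution as in the theorem. The gap $x(w)-w-t$ is nonnegative by (3.1). At a zero it would have derivative $-1$, so it is positive. For the stated $M$ and bounded $g$,

$$
\mathbb E[g(M)R]=t\int_a^\infty g(x-t)\varphi(x)\,dx-\int_{-\infty}^a g(x(w)-t)\{x(w)-w-t\}\varphi(w)\,dw=0,
$$

by (3.1) and a change of variables. The same computation gives $\mathbb E|R|=2t\bar\Phi(a)$. The pair is therefore admissible, and $\mathbb P(R\ge t)=\bar\Phi(a)$.

*Step 3: a price function.* Let $w(\cdot)$ be the inverse of $x(\cdot)$. The function $H(x)=x-w(x)-t$ is positive and continuous on $(a,\infty)$, and it tends to infinity as $x\downarrow a$. For $u_0>0$ define

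$$
u(x)=u_0\exp\Bigl\{-\int_a^x\frac{ds}{H(s)}\Bigr\}\quad(x\ge a),\qquad
f(w)=\frac1t\sup_{x\ge a}u(x)(x-w-t)\quad(w\le a).
$$

The $x$-derivative of $u(x)(x-w-t)$ is $u(x)\{w-w(x)\}/H(x)$. So for $w<a$ the supremum is attained at $x(w)$. The function $f$ is positive and nonincreasing, and hence $f(a)$ is finite.

As $f(a)$ is proportional to $u_0$, we can choose $u_0\in(0,1)$ with $f(a)=1-u_0$. Extend $f$ by $f(x)=1-u(x)$ for $x\ge a$. Then $f\ge f(a)>0$ on $\mathbb R$. We claim that

$$
\{1-f(x)\}_+\,(x-w-t)\le t f(w)\qquad\text{whenever }x-w\ge t .
\tag{A.2}
$$

For $w\le a\le x$, this is the definition of $f$. In general, replace $x$ by $\max(x,a)$ and $w$ by $\min(w,a)$. Since $f$ is smallest at $a$, the left side does not decrease and the right side does not increase. This proves (A.2).

*Step 4: optimality.* Let

$$
\eta(m)=\sup_{x\ge m+t}\frac{\{1-f(x)\}_+}{x-m}\in[0,1/t].
$$

Then, for all $w$ and $m$,

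$$
\mathbf 1\{w-m\ge t\}\le f(w)+\eta(m)(w-m).
\tag{A.3}
$$

For $w\ge m+t$ this follows from the definition of $\eta$. For $m\le w<m+t$ it is trivial. If $w<m$ and $x\ge m+t$, then $(m-w)/(x-m)\le(x-w-t)/t$, so (A.2) gives $\eta(m)(m-w)\le f(w)$.

Take expectations in (A.3). Every admissible pair satisfies

$$
\mathbb P(R\ge t)\le\mathbb Ef(W)
=\int_a^\infty(1-u)\varphi+\int_{-\infty}^a u(x(w))\,\frac{x(w)-w-t}{t}\,\varphi(w)\,dw
=\bar\Phi(a),
$$

because the last integral equals $\int_a^\infty u\varphi$ by (3.1). Hence $\beta(t)=\bar\Phi(a)$, which also shows that $a$ is unique. ∎

### Proof of Proposition 1

(a) Checking the cases $m>x-t$ and $m\le x-t$ separately gives

$$
\mathbf 1\{w-m\ge t\}\le\mathbf 1\{w>x\}+\frac{(x-t-w)_+}{t}+\mathbf 1\{m\le x-t\}\frac{w-m}{t}.
$$

Take expectations and use $\mathbb E(x-t-W)_+=L(t-x)$.

(b) For the upper bound, take $x=t/2+2(\log t)/t$. Then $\varphi(x)\sim\varphi(t/2)/t$ and $\varphi(t-x)\sim t\varphi(t/2)$. Apply (a), together with $\bar\Phi(c)\le\varphi(c)/c$ and $L(c)\le\varphi(c)/c^2$ for $c>0$.

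For the lower bound, let $g=t+1/t$ and $x_0=g/2+2(\log t)/g$. For $x\in[x_0,x_0+1]$, place mass $\varphi(x)\,dx$ at $(x,x-t)$ and mass $t^2\varphi(x)\,dx$ at $(x-g,x-t)$. This measure is balanced. For large $t$ its two $w$-ranges are disjoint, and $\varphi(x-g)/\varphi(x)=e^{gx-g^2/2}\ge t^2$. It can therefore be completed, which gives

$$
\beta(t)\ge\Phi(x_0+1)-\Phi(x_0)\asymp t^{-2}e^{-t^2/8}.
$$

(c) By (b) and Theorem 2, $a=t/2+o(1)$. Restrict the extremal pair to

$$
W\in(-a,0)\cup\bigl(x(-a),x(0)\bigr).
$$

This event is determined by $M$, so the restriction is balanced. Its reflection through the origin has a disjoint $w$-range. Add the two measures and complete the sum. The resulting pair is symmetric, and each of its tails has mass at least

$$
\beta(t)-\{\Phi(x(-a))-\Phi(a)\}-\bar\Phi(x(0)).
$$

Since $x(0)>t$, the last term is at most $\beta(t)/t$ for large $t$.

For the middle term, put $w_1=\min\{-a,w(a+1)\}$. If $w\le w_1$ and $t$ is large, then $x(w)-w-t\le2+(-a-w)$. Integrating (3.1) gives

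$$
\Phi(x(w_1))-\Phi(a)\le\frac{2\bar\Phi(a)+L(a)}{t}\le\frac{3\beta(t)}{t}.
$$

As $\Phi(a+1)-\Phi(a)\sim\beta(t)$, this forces $w_1=-a$, and the claim follows. ∎

### Proof of Theorem 3

Under $\mathcal P_n$ the pair $(W_n,M_n)$ is admissible, so $\check\tau=\hat\tau_n$ gives the upper bound.

For the lower bounds we use the classical flat-prior argument for location families. Fix an admissible pair, and construct $X_h$ as in the proof of Theorem 1. For $n\ge\ell$, let $e_1,\dots,e_n$ be further independent standard normal variables with average $\bar e$, and set

$$
\tilde y_i(z,\omega)=(2z_i-1)\bigl\{\tau/2+e_i-\bar e+X_{h(z)}/\sqrt n\bigr\}.
$$

This mechanism lies in $\mathcal P_n$, with $W_n=X_{h(z)}$ and $R_n=X_{h(z)}-\bar X$.

The data are equivalent to $(\hat\tau_n,S)$, where $\hat\tau_n=\tau+\sigma_nW_n$ and $S$ consists of $z$, the residuals $e_i-\bar e$, and any external randomisation. By exchangeability of the $X_h$, $S$ is independent of $(W_n,R_n)$. The law of $(S,W_n,R_n)$ does not depend on $\tau$.

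Write any estimator as $\check\tau=\hat\tau_n-\sigma_nc(\hat\tau_n,S)$. Average its error probability over $\tau\in[-J,J]$ and substitute $x=\tau+\sigma_nW_n$. The average is at least

$$
\frac1{2J}\int_{-J}^J\mathbb P\bigl(|R_n-c(x,S)|>t\bigr)\,dx-\frac{\sigma_n\mathbb E|W_n|}{2J}.
$$

For a constant $c$, the event $|R_n-c|>t$ contains either $\{R_n>t\}$ or $\{R_n<-t\}$. Condition on $S$ and let $J\to\infty$ to obtain $r_n(t)\ge\min\{\mathbb P(R_n>t),\mathbb P(R_n<-t)\}$. Letting $\ell\to\infty$ gives

$$
\liminf_nr_n(t)\ge\min\{\mathbb P(R>t),\mathbb P(R<-t)\}.
$$

For large $t$, apply this to the pair in Proposition 1(c) at a level $t'>t$, and let $t'\downarrow t$ using Lemma 1. For $t=2$, apply it to Example 1. ∎

### Proof of Theorem 4

As in Theorem 1(a), every limit point $(W,M)$ has $W\sim\mathcal N(0,I_d)$ and $\mathbb E[W\mid M]=M$. Conversely, every such pair is a limit with independent and identically distributed data. To see this, use the construction of Theorem 1(b) with vectors $X_h$ and without the replacement on $E_n$. Let coordinate $j$ of $X_h$ determine the count in the $j$th of $d$ nearly equal groups of units, and estimate the $d$ group effects. It therefore suffices to study these pairs.

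*Upper bound on the error.* Let $X=W/\|W\|$ and $N=\mathbb E[X\mid M]$. Conditional centring is an $L^2$ contraction, so

$$
\mathbb E\|(W-M)/c_d-(X-N)\|^2\le\mathbb E(\|W\|/c_d-1)^2\to0
\tag{A.4}
$$

uniformly over pairs. Condition on $M$ and put $r=\|N\|$. The variable $\|X-N\|^2$ has mean $1-r^2$ and lies in $[(1-r)^2,(1+r)^2]$. For $1<\lambda\le2$, the conditional probability that it is at least $\lambda^2$ vanishes if $r<\lambda-1$. Otherwise, by Markov's inequality, that probability is at most

$$
p(r)=\frac{2r(1-r)}{\lambda^2-(1-r)^2}.
$$

For $c\in[0,1]$, the condition $p(r)\ge c$ reads

$$
(2-c)(1-r)^2-2(1-r)+c\lambda^2\le0 .
$$

Hence $p$ is unimodal. With $g=\sqrt{1-\lambda^{-2}}$, the discriminant shows that its maximum is $1-g$, attained at $r=g/(1+g)$. This point is at least $\lambda-1$ exactly when $\lambda\le\sqrt2$. For larger $\lambda$, the maximum over $[\lambda-1,1]$ is $p(\lambda-1)=1-\lambda/2$. These values are continuous in $\lambda$, so (A.4) gives the required lower bound on $\liminf_d\gamma_d(\lambda)$. At $\lambda=1$ that bound is trivial.

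*Attainment.* For $1<\lambda<2$, let $r$ be the constrained maximiser, and let $\Theta$ be uniform on the unit sphere. Given $\Theta$, take $X=\Theta$ with probability $1-p(r)$. Otherwise take $X$ uniform on

$$
\{x:\|x\|=1,\ \|x-r\Theta\|=\lambda\},
$$

which is nonempty because $1-r\le\lambda\le1+r$. On this set $\langle x,\Theta\rangle=(1+r^2-\lambda^2)/(2r)$, and it follows that $\mathbb E[X\mid\Theta]=r\Theta$. By rotation invariance, $X$ is uniform on the sphere.

With an independent $\varrho\sim\chi_d$, set $W=\varrho X$ and $M=r\varrho\Theta$. This is a pair of the required kind, and $\|W-M\|=\lambda\varrho$ with probability $p(r)$. Since $\varrho/c_d\to1$ in probability, applying the construction at $\lambda'>\lambda$ and letting $\lambda'\downarrow\lambda$ gives the matching bound for $1\le\lambda<2$. At $\lambda=2$ the matching bound is trivial. ∎

### Proof of Proposition 2

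Let $X_b$ be the centred contribution of block $b$ to $W_n$, let $z_b$ be its treatments, and let $D$ be the largest block size. Then $\sum_b\mathbb EX_b^4=O(D^3/n)\to0$. By independence, $U_n=\sum_b\mathbb E[X_b\mid z_b]$, and Lyapunov's theorem gives its limit.

Given $z$, $V_n$ is a sum of independent centred terms whose fourth moments sum to $o_p(1)$. Its conditional variance $\sum_b\mathbb V[X_b\mid z_b]$ has mean $1-\mathbb V[U_n]$ and variance at most $\sum_b\mathbb EX_b^4$. Lyapunov's theorem therefore applies conditionally. When a limiting variance is zero, use Chebyshev's inequality instead. ∎

### Proof of Theorem 5

Write $s=\sqrt{1-\rho^2}$.

*(a) Necessity.* The triples are bounded in $L^2$. The variable $U_n$ is a centred function of $z$, so $M_n=\mathbb E[V_n\mid\omega]$ and $U_n\perp M_n$. These properties give $\mathbb E[V\mid M]=M$ and $U\perp M$ in any limit. The other conditions in (4.1) follow from Assumption 3.

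*Sufficiency.* If $s=0$, then (4.1) describes a single law and there is nothing more to prove. Let $s>0$, take a triple satisfying (4.1), and let $Q(u,m,\cdot)$ be the conditional law of $V$ given $(U,M)=(u,m)$.

Partition $(0,1)$ into intervals $I_z$ of lengths $\mu_n(z)$, arranged in increasing order of $U_n(z)$. Draw $M$. Then, independently for each $z$ given $M$:

1. Draw $\xi_z$ uniformly on $I_z$, and set $\tilde U_z=\rho\,\Phi^{-1}(\xi_z)$.
2. Draw $\tilde V_z$ from $Q(\tilde U_z,M,\cdot)$.
3. Let $V_z^*$ be the $\Phi(\tilde V_z/s)$-quantile of the original law of $V_n(z,\cdot)$.
4. Draw the outcome vector at $z$ from its original conditional law given $V_n(z,\cdot)=V_z^*$.

The new environment is the collection of all these variables.

Since $U\perp M$ and $U\perp V$, averaging $Q(u,M,\cdot)$ over $M$ gives $\mathcal N(0,s^2)$ for almost every $u$ under the law of $U$. The law of $\tilde U_z$ is absolutely continuous with respect to that law. Hence $\tilde V_z\sim\mathcal N(0,s^2)$ for every $z$, and the new mechanism is equivalent to the original one.

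Now draw $z\sim\mu_n$ independently. Then $\xi_z$ is uniform on $(0,1)$ and independent of $M$, so $(\tilde U_z,\tilde V_z,M)$ has the law of $(U,V,M)$. Also, $U_n(z)$ is the $\xi_z$-quantile of $U_n$. Assumption 3 and convergence of quantile functions give $U_n(z)-\tilde U_z\to0$ and $V_z^*-\tilde V_z\to0$ in probability. Boundedness in $L^2$ upgrades both to $L^1$. Therefore

$$
M_n=\sum_z\mu_n(z)V_z^*=\sum_z\mu_n(z)\tilde V_z+o_p(1).
$$

Given $M$, the last sum has independent terms. Its conditional mean is $\mathbb E[V\mid M]=M$, again because $U\perp M$. Its expected conditional variance is at most $s^2\max_z\mu_n(z)\to0$. So $M_n-M\to0$ in probability, as required.

(b) For a triple satisfying (4.1), the limiting error is

$$
R=U+V-M=\tfrac12(U+2V)+\tfrac12(U-2M).
$$

Jensen's inequality gives $\mathbb Ee^{-2\lambda M}\le\mathbb Ee^{-2\lambda V}$. Convexity and the two independence relations then yield

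$$
\mathbb Ee^{\lambda R}\le\exp\{\lambda^2(\rho^2+4s^2)/2\}=e^{\lambda^2\kappa^2/2}\qquad(\lambda\in\mathbb R).
$$

The upper bound follows from Chernoff's inequality and the portmanteau theorem.

If $s=0$, then $R$ is standard normal and the asymptotic formula is immediate. Otherwise, let $(V,M)$ be $s$ times the extremal pair of Theorem 2 at level $4st/\kappa^2+1$, and take $U$ independent of it. By part (a),

$$
e(t)\ge\mathbb P(U\ge\rho^2t/\kappa^2)\;\beta(4st/\kappa^2+1).
$$

By Proposition 1(b), the logarithm of the right side is asymptotic to $-(\rho^2+4s^2)t^2/(2\kappa^4)=-t^2/(2\kappa^2)$.

If $\rho=0$, then (4.1) says exactly that $U=0$ and $(V,M)$ is admissible. Lemma 1 then gives $e(t)=\beta_2(t)$. ∎

### Proof of Theorem 6

We use Theorem 2 of Janson (1988). It concerns sums of $n$ variables, each bounded by $A_n$, that have a dependency graph of maximum degree at most $\delta_n\ge1$. If the sum has standard deviation $s_n$ and $(n/\delta_n)^{1/j}\delta_nA_n/s_n\to0$ for some positive integer $j$, then the standardised sum converges in law to $\mathcal N(0,1)$.

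Let $v_n^2=\mathbb V[W_n\mid\omega]$. We first show that the Lévy distance between the conditional law of $R_n$ and $\mathcal N(0,v_n^2)$ tends to zero, uniformly over environments with $B_n\Delta_n\le n^{1/2-\varepsilon}$.

Take any sequence of such environments. Passing to a subsequence, either $v_n\to0$ or $v_n$ is bounded away from zero. In the first case, both laws converge to a point mass at zero. In the second, join units whose sets $A_i(\omega)$ intersect. Since the treatments are independent, this is a dependency graph of degree at most $\Delta_n$. The summands $\nu_{ni}\hat\theta_i/\sigma_n$ are $O(B_n/\sqrt n)$, so Janson's ratio is $O(n^{1/j-\varepsilon})$. Choosing $j>1/\varepsilon$ gives convergence in Kolmogorov distance, and hence in Lévy distance.

Since $\mathbb E(M_n^2+v_n^2)=1$, the pairs $(M_n,v_n)$ are tight. Let $(M,v)$ be a limit point, and let $Z$ be an independent standard normal variable. By the approximation just proved and Assumption 2, $M+vZ\sim\mathcal N(0,1)$. We finish with a classical observation on normal mixtures (compare Teicher, 1960). For every $\lambda$,

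$$
\mathbb E\exp\{\lambda M+\lambda^2(v^2-1)/2\}=1 .
$$

If $\mathbb P(v>1)>0$, Fatou's lemma makes the left side diverge as $\lambda\to\infty$. Hence $v\le1$ almost surely for every limit point, so $v_n\le1+o_p(1)$. The conditional normal approximation now gives $\mathbb P(|R_n|>t\mid\omega)\le2\bar\Phi(t)+o_p(1)$. ∎
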